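\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\ain}{a_{\mathrm{in}}}
\newcommand{\aout}{a_{\mathrm{out}}}
\newcommand{\tb}{\tilde{b}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{Sharp Thresholds for Consensus between Two Polarized Blocks\\ under Social Media Recommendations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the discrete opinion dynamics of Auletta, Coppola and Ferraioli, in which agents average the opinions of their neighbours with a personalized recommendation and round the result to a grid of step $\delta$. For two symmetric blocks that start from opposite extreme opinions, these authors gave necessary conditions for consensus in terms of the media influence $\tb$ and the homophily ratio $h$.

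For their recommendation threshold $\lambda=1/2$ and synchronous updates, we give conditions that are necessary and sufficient for consensus to be reached from some such initial opinions. They hold on every grid containing $\lambda$ for consensus on $0$, and whenever $\delta\le c(h)\tb$ for consensus on other opinions. As $\delta\to0$, the critical media influence tends to $\max\{2,3-h\}$, whereas the earlier bound tends to $3$.

We then consider networks that are only approximately symmetric, with small edge weights and independent random initial opinions. The new threshold persists under synchronous updates, apart from finitely many values of $\tb$. Under random asynchronous updates, with $h\ge1$ and balanced initial opinions, it determines up to an additive $2\delta/(1-\delta)$ whether all agents become moderate. Finally, the earlier bound holds for arbitrary networks and update orders, and in that generality it is optimal for large $h$ and fine grids.
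\end{abstract}

\section{Introduction}
A platform that wants to keep its users engaged tends to show them content they already agree with. When a population is split into two camps, this works against the contacts between the camps, which pull their opinions together. It is natural to ask how strong the platform must be to rule out an agreement.

Auletta, Coppola and Ferraioli~\cite{ACF} studied this question for opinions on a grid of step $\delta$ in $[-1,1]$. Their analysis concerns a symmetric network with two blocks, described by the homophily ratio $h$ and the relative media influence $\tb$. Their main result, \cite[Theorem~1]{ACF}, treats blocks that start from extreme opinions of opposite signs and update synchronously. It excludes consensus when
\[
 \tb>\tau_1(h)=\frac{3+\delta-\delta h}{1-\delta}
 \qquad\text{or}\qquad
 \tb\le\tau_4(h)=h-\frac2\delta-1 .
\]
It also excludes consensus on non-zero opinions above a threshold that is at least $\tau_2(h)=\frac2\delta-1-h$. The proof does not show that consensus occurs in any of the remaining cases. On the basis of simulations, the authors conjecture that their findings extend to more general networks, and they report similar behaviour for asynchronous updates.

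In this work we show that the true thresholds of the two-block model are different, and we prove results for general networks and asynchronous updates. As in~\cite{ACF}, the recommendation threshold is $\lambda=1/2$ and lies on the grid.

\paragraph*{Our Contribution}
The central quantity is
\[
 \sigma_1(h)=\tau_1(h)-\min\{h,1\}\,\frac{1-2\delta}{1-\delta},
\]
which is smaller than $\tau_1(h)$ whenever $\delta<1/2$. Theorem~\ref{thm:main} shows that, in the setting of \cite[Theorem~1]{ACF}, no consensus is reached if $\tb\ge\sigma_1(h)$. It determines, for every grid, exactly which pairs $(h,\tb)$ allow consensus on $0$. It does the same for consensus on a non-zero opinion, provided that $\delta\le c(h)\tb$. A restriction of this form cannot be avoided when $h>3$. The theorem also lowers the homophily ratio that is known to forbid consensus from $2/\delta+2$ to $\max\{5,1/\delta+1\}$. When only one block starts from an extreme opinion, Theorem~\ref{thm:one} replaces the threshold of \cite[Theorem~2]{ACF}, which grows like $2/\delta$, by one that tends to $2$ and is exact on fine grids.

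Next we leave the two-block model. The bound $\tau_1$ holds on every network and for every order of updates, if it is imposed at each agent. For large $h$ and fine grids, a network with eight agents shows that it is then optimal (Theorem~\ref{thm:arbitrary}). This example uses specially placed initial opinions.

In contrast, suppose that the initial opinions are extreme and independent, and that the network is \emph{diffuse}. This means that it is approximately symmetric and that no edge carries more than an $o(1/\log n)$ share of the weight of an agent. No expansion is assumed. Then $\sigma_1$ is again the threshold for synchronous updates, apart from finitely many values of $\tb$ (Theorem~\ref{thm:diffuse}). For random asynchronous updates and $h\ge1$, consensus fails with high probability if $\tb>\sigma_1(h)$. If $\tb<\sigma_1(h)-2\delta/(1-\delta)$ and the two blocks have opposite mean opinions, then all agents become moderate. They reach consensus on $0$ if also $\tb>h-1$ (Theorem~\ref{thm:async}). These results establish a precise form of the conjecture of~\cite{ACF} for extreme initial opinions.

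\paragraph*{Related Works}
Averaging dynamics go back to DeGroot~\cite{DeGroot}, and discrete versions were introduced in~\cite{CKO,FGV}. Rounded averaging without a platform is studied in~\cite{Granular}. From~\cite{ACF} we take the model, the reduction of the two-block model to a pair of opinions, and the description of best responses as rounded averages.

The recommendation mechanism is due to Candogan, Immorlica, Light and Anunrojwong~\cite{CILA}, who work with continuous opinions in continuous time. They characterize the limits of a two-agent system with two media outlets, and show that it approximates dense stochastic block models. AlMahmoud and Mallmann-Trenn~\cite{AM} treat other Lipschitz recommendation functions. Andreou and Olvera-Cravioto~\cite{AO} prove mean-field limits for a related synchronous model. Our passage from two blocks to large networks follows the same plan, and our asynchronous analysis is a fluid approximation in the spirit of Kurtz~\cite{Kurtz}. The difference is that rounding makes the drift discontinuous, so small differences between agents may be amplified. Most of Section~\ref{sec:async} is devoted to controlling this effect.

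\section{The Model}
\label{sec:model}
There are $n$ agents on an undirected graph with positive edge weights $w_{ij}$. Opinions belong to $\Theta=\{-1,-1+\delta,\dots,1\}$, where $\delta=1/(2m)$ for an integer $m\ge1$. We call an opinion $x$ \emph{moderate} if $|x|\le1/2$ and \emph{extreme} otherwise. The platform recommends $s(x)=0$ to moderate agents and $s(x)=\operatorname{sgn}(x)$ to extreme ones, with strength $b>0$. When agent $i$ updates, she adopts the $y\in\Theta$ that minimizes
\[
 b\,(y-s(x_i))^2+\sum_j w_{ij}(y-x_j)^2 .
\]
No rule for ties is fixed in~\cite{ACF}. We let the agent choose the minimizer closer to her current opinion, so that she moves only if she gains by moving. Updates are \emph{synchronous} if all agents update at each step, and \emph{asynchronous} if they update one at a time. A \emph{consensus} is a profile in which all opinions are equal.

The agents are divided into blocks $L$ and $R$. Let $\ain(i),\aout(i)>0$ be the total weights joining $i$ to her own block and to the other block, and put
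\[
 h_i=\frac{\ain(i)}{\aout(i)},\qquad \tb_i=\frac{b}{\aout(i)},\qquad D_i=\tb_i+h_i+1 .
\]
The network is \emph{symmetric} if these numbers do not depend on $i$, and we then write $h,\tb,D$. A profile is \emph{polarized} if $x_i>1/2$ on $R$ and $x_i<-1/2$ on $L$.

Theorems are stated in the units above. \emph{In lemmas and proofs we measure opinions in multiples of $\delta$.} They are then integers in $[-K,K]$, where $K=2m$. The moderate ones are those in $[-m,m]$, and $s$ takes the values $0,\pm K$. We often use the \emph{reflected} opinions, $u_i=x_i$ on $R$ and $u_i=-x_i$ on $L$. A profile is polarized when all $u_i\ge m+1$.

The cost is quadratic, so an updating agent rounds a weighted average to the nearest integer \cite[Lemma~2]{ACF}. We call this average her \emph{target}. In reflected opinions it equals
\begin{equation}
\label{eq:target}
 \frac{\tb_i\, s(u_i)+h_i p_i-q_i}{D_i},
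\end{equation}
where $p_i$ and $q_i$ are the weighted averages of $u_j$ over the neighbours of $i$ in her own block and in the other block. In the opinions $x$, the update, including the rule for ties, is non-decreasing in every coordinate and commutes with $x\mapsto-x$.

\section{Synchronous Updates}
\subsection{Symmetric Two-Block Model}
In the \emph{symmetric two-block model} the network is symmetric and agents of the same block have the same initial opinion. Under synchronous updates they agree at all times \cite[Lemma~1]{ACF}. The state is therefore a pair $(x,y)$ of opinions of $R$ and $L$, or $(u,v)=(x,-y)$ in reflected form. The targets of $u$ and $v$ are $T(u,v)$ and $T(v,u)$, where
\[
 T(u,v)=\frac{\tb\, s(u)+hu-v}{D}.
\]
A tie $T(u,v)=k+\frac12$ is a non-trivial linear equation in $\tb$, because $s(u)\ne k+\frac12$. For given $h$ and $\delta$, the rule for ties thus matters for only finitely many $\tb$.

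Besides $\sigma_1$, we need the thresholds
\begin{gather*}
 \sigma_2(h)=\frac{2+\delta-\delta h}{1-\delta},\qquad
 \sigma_3(h)=\min\Bigl\{1-3h,\ \frac{1+\delta-(1+3\delta)h}{2+\delta}\Bigr\},\\
 \sigma_4(h)=\min\Bigl\{h-3,\ \frac{\delta(h-1)}{1-\delta}\Bigr\}.
\end{gather*}
We have $\sigma_1-\sigma_2\ge2\delta/(1-\delta)$, with equality for $h\ge1$. Moreover, $\sigma_3\le0$ for $h\ge1/3$, and $\sigma_4\le0$ for $h\le3$.

\subsubsection{Preliminary Results}
Most computations are expressed through the quantity
\begin{equation}
\label{eq:Delta}
 \Delta=D\bigl(m+\tfrac12\bigr)-\tb K-(h-1)(m+1)=(2-\tb)m+\frac{\tb+3-h}{2}.
\end{equation}
Direct substitution gives
\begin{gather}
 T(m+1+i,\,m+1+j)=m+\frac12+\frac{hi-j-\Delta}{D}\qquad(i\ge0),\label{eq:key}\\
 \tb<\sigma_1(h)\iff\Delta>\min\{0,(h-1)(m-1)\},\qquad\quad \tb<\sigma_2(h)\iff\Delta>1.\label{eq:equiv}
\end{gather}

The first lemma describes the dynamics once nobody is extreme. We state it for all networks, since we use it again later.

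\begin{lemma}
\label{lem:moderate}
Consider any network and any schedule in which every agent updates infinitely often. Let $z=\max_i\lfloor D_i/(2\tb_i)\rfloor$. If all opinions are moderate, they remain so and eventually lie in $[-z,z]$. If the network is symmetric, then a consensus on a moderate opinion $x$ is stable if and only if $|x|\le z$, and every profile in $[z,m]^n$ converges to the consensus on $z$.
\end{lemma}
\begin{proof}
Let $M=\max_j|x_j|\le m$. The target of $i$ has absolute value at most $M-\tb_iM/D_i$, so $M$ never increases. If $M>z$, this bound is less than $M-\frac12$. Hence $M$ has decreased by the time everybody has updated.

On a symmetric network, the target at a moderate consensus $x$ is $x-\tb x/D$. It is rounded to $x$ exactly when $|x|\le D/(2\tb)$. If all opinions lie in $[z,m]$, all targets are at least $z-\frac12$, and a tie at $z-\frac12$ is broken upwards. So the opinions stay at least $z$, and by the first part they all reach $z$.
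\end{proof}

In the rest of this section $z=\lfloor D/(2\tb)\rfloor$. Note that $z\ge1$ if and only if $\tb\le h+1$, a condition that already appears in \cite[Theorem~4]{ACF}. The next three lemmas concern the symmetric two-block model.

\begin{lemma}
\label{lem:side}
If the initial opinions $x,y$ have opposite signs, the two blocks never hold extreme opinions of the same sign.
\end{lemma}
\begin{proof}
It suffices to show that the inequality $x+y\le2m+1$ is preserved; the lower bound $-(2m+1)$ follows by symmetry. Under this inequality, at most one of $x,y$ is at least $m+1$, so $s(x)+s(y)\le 2m$. The sum of the targets of $x$ and $y$ is then
\[
 \frac{\tb\,(s(x)+s(y))+(h+1)(x+y)}{D}<2m+1 .
\]
Rounding adds at most $1$, so the new sum is an integer smaller than $2m+2$.
\end{proof}

The threshold $\tau_1$ prevents \emph{each} block from becoming moderate. By Lemma~\ref{lem:side}, it is enough to prevent this for the block that is currently more extreme.

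\begin{lemma}
\label{lem:barrier}
Let $u\ge m+1$. The next value of $u$ is at least $m+1$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\tb\ge\sigma_1(h)$ and $v\le u$;
\item[(b)] $\tb\ge\sigma_2(h)$, $h\ge1$ and $v\le u-1$;
\item[(c)] $\tb\ge\sigma_2(h)$ and $v\le m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $u=m+1+i$ and $v=m+1+j$, with $0\le i\le m-1$. In case (a), $hi-j\ge(h-1)i\ge\min\{0,(h-1)(m-1)\}$. In the other two cases, $hi-j\ge1$. By \eqref{eq:key} and \eqref{eq:equiv}, the target is at least $m+\frac12$. A tie at this value is broken upwards.
\end{proof}

\begin{lemma}
\label{lem:last}
Let $\tb\le h-3$. If initial opinions of opposite signs lead to a stable consensus, then it is on a non-zero opinion, and $\tb\,(2m-1)>h-1$.
\end{lemma}
\begin{proof}
Let $(x,y)$ be the last state with $x\ne y$, say $x>y$, and let $(k,k)$ be the next one. Since $(h-1)/D\ge\frac12$, the target of $x$ exceeds that of $y$ by at least $(x-y)/2$. If $x-y\ge2$, the targets must be $k+\frac12$ and $k-\frac12$. The rule for ties then gives $x\le k\le y$, a contradiction. So $x=y+1$.

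Replacing $(x,y)$ by $(-y,-x)$ if necessary, we may assume $y\ge0$. By Lemma~\ref{lem:side}, $y$ is moderate. Its target is $y+(1-\tb y)/D<y+\frac12$, because $D>4$. Thus $k<x$, which requires
\[
 \tb\,(x-s(x))+1>D/2 .
\]
This is impossible if $x$ is extreme. Hence $x\le m$, and the inequality becomes $\tb\,(2x-1)>h-1$. It follows that $x\ge2$ and $y\ge1$. The state $(1,1)$ is stable since $\tb\le h+1$. By monotonicity, both opinions stay at least $1$ forever.
\end{proof}

The last lemma produces non-zero consensus. The idea is to make both blocks moderate while the sum of their opinions is still large. Their difference then decays faster than their sum, and Lemma~\ref{lem:moderate} applies. The details are in Appendix~\ref{apx:proof}.

\begin{lemma}
\label{lem:construct}
For every $h>0$ there is $c(h)>0$ with the following property. If $\tb<\sigma_2(h)$, $\tb\le h+1$ and $\delta\le c(h)\tb$, then the consensus on $z$ is reached from some state with $u,v\ge m+1$. It is also reached from some state with $u\ge m+1$ and $v=m$. For $h\ge1$ one can take $c(h)=c_0/h^3$, with an absolute constant $c_0>0$.
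\end{lemma}

\subsubsection{Consensus Characterization}
\paragraph*{Divergent and Extreme Initial Opinions}
We call a consensus \emph{attainable} if the synchronous dynamics of the symmetric two-block model converges to it from some polarized initial profile.

\begin{theorem}
\label{thm:main}
Consider the symmetric two-block model with $h,\tb>0$ and synchronous updates.
\begin{enumerate}
\item[(a)] No consensus on an opinion outside $[-\frac12,\frac12]$ is attainable. If $\tb\ge\sigma_1(h)$, no consensus is attainable.
\item[(b)] Consensus on $0$ is attainable if and only if
\[
 \tb>h-3\qquad\text{and}\qquad\sigma_3(h)\le\tb<\sigma_1(h).
\]
If $h\ge1$, it is then reached from every polarized profile in which the two opinions sum to $0$.
\item[(c)] Consensus on a non-zero opinion is attainable only if
\[
 \tb\le h+1,\qquad \tb<\sigma_2(h),\qquad\text{and}\qquad\tb>\sigma_4(h).
\]
If $\delta\le c(h)\tb$, it is attainable if and only if the first two conditions hold. In that case consensus on $\delta\lfloor(\tb+h+1)/(2\tb)\rfloor$ is attainable.
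\end{enumerate}
\end{theorem}
\begin{proof}
(a) The first claim is Lemma~\ref{lem:side}. If $\tb\ge\sigma_1(h)$, apply Lemma~\ref{lem:barrier}(a) to the larger of $u$ and $v$. It gives $\max\{u,v\}\ge m+1$ at all times, which excludes a moderate consensus too.

(b) \emph{Necessity.} We have $\tb<\sigma_1(h)$ by (a), and $\tb>h-3$ by Lemma~\ref{lem:last}. To prove $\tb\ge\sigma_3(h)$ we may assume $\tb<1-3h$, that is, $(1-h)/D>\frac12$. Let $(x,y)$ be the last state different from $(0,0)$. By symmetry, assume $x\ge|y|$, so that $x\ge1$. If $y\ge-m$, the target of $y$ is at least $(1-h)x/D>\frac12$, which is impossible. Hence $u,v\ge m+1$. Both $T(u,v)$ and $T(v,u)$ are at least $-\frac12$. Since $h<1$, their average is at most $T(m+1,m+1)$. Thus
\begin{equation}
\label{eq:jump}
 T(m+1,m+1)\ge-\frac12,\qquad\text{which is equivalent to}\qquad \tb\ge\frac{1+\delta-(1+3\delta)h}{2+\delta}.
\end{equation}

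\emph{Sufficiency.} We start with $u=v$. This equality is preserved, and we must bring $u$ to $0$.

Let $h\ge1$. Then $u$ remains non-negative. If $u=m+1+i$ with $i\ge0$, then $T(u,u)<u-\frac12$ by \eqref{eq:key}, because $\Delta>0$. If $1\le u\le m$, then $T(u,u)=(h-1)u/D<u/2\le u-\frac12$, because $\tb>h-3$. So $u$ decreases to $0$ from every starting value.

Let $h<1$ and $\tb\ge1-3h$, so that $(1-h)/D\le\frac12$. Start from $u=K$. Then $T(K,K)>-m$, and $T(K,K)<m+\frac12$ by \eqref{eq:key} and \eqref{eq:equiv}. So $u$ becomes moderate. For moderate $u\ne0$, the target has the sign opposite to $u$ and absolute value at most $|u|/2\le|u|-\frac12$. A tie is broken towards $u$, hence towards $0$. So $|u|$ decreases to $0$.

Finally, let $\tb<1-3h$, and assume \eqref{eq:jump}. As $u$ runs from $m+1$ to $K$, the target $T(u,u)$ decreases in steps of $(1-h)/D<1$. It starts at a value of at least $-\frac12$ and ends at $(\tb+h-1)K/D<0$. Some starting value therefore has its target in $[-\frac12,\frac12)$, and it moves to $0$ in one step.

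(c) Suppose that a non-zero consensus is attainable. It is moderate and stable, so $\tb\le h+1$ by Lemma~\ref{lem:moderate}. Lemma~\ref{lem:last} gives $\tb>\sigma_4(h)$. If $h<1$, then $\tb<2<\sigma_2(h)$. If $h\ge1$ and $\tb\ge\sigma_2(h)$, consider the last state with $\max\{u,v\}\ge m+1$. By Lemma~\ref{lem:barrier}(b), it has $u=v$. Then $x=-y$ from that time on, so the consensus is on $0$, a contradiction. This proves necessity. Sufficiency is Lemma~\ref{lem:construct}.
\end{proof}

For fixed $h>3$ and small $\delta$, the condition $\tb>\sigma_4(h)$ forces $\delta<\tb/(h-1)$. So the hypothesis $\delta\le c(h)\tb$ in (c) is needed, up to the value of $c(h)$.

For fixed $h$ and $\tb$ and all sufficiently fine grids, the theorem shows that some consensus is attainable if $\tb<\max\{2,3-h\}$, and that none is attainable if $\tb>\max\{2,3-h\}$. For the first statement, use (c) when $\tb\le h+1$ and (b) otherwise. The theorem also strengthens the bound $h\ge2/\delta+2$ that \cite[Corollary~1]{ACF} gives for polarized profiles.

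\begin{corollary}
If $h\ge5$, consensus on $0$ is not attainable for any $\tb$ and $\delta$. If $h\ge\max\{5,1/\delta+1\}$, no consensus is attainable for any $\tb$.
\end{corollary}
\begin{proof}
If $h\ge5$, then $\sigma_2(h)<\sigma_1(h)\le2\le h-3$. If also $h\ge1/\delta+1$, then $\sigma_2(h)\le\frac1{1-\delta}\le\frac{\delta(h-1)}{1-\delta}$, and so $\sigma_2(h)\le\sigma_4(h)$.
\end{proof}

\paragraph*{Divergent Initial Opinions: Only One is Extreme}
In this case \cite[Theorem~2]{ACF} excludes consensus for $\tb>\max\{\tau_1(h),\tau_2(h)\}$. The correct threshold stays bounded as $\delta\to0$.

\begin{theorem}
\label{thm:one}
Consider the symmetric two-block model with synchronous updates, and initial opinions of opposite signs, exactly one of which is extreme. If $\tb\ge\sigma_2(h)$, no consensus is reached. If $\tb<\sigma_2(h)$ and $\delta\le c(h)\tb$, a consensus is reached from some such initial opinions.
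\end{theorem}
\begin{proof}
By symmetry, assume $u>m\ge v$. The target of $v$ is at most $hm/D<m$. If $\tb\ge\sigma_2(h)$, Lemma~\ref{lem:barrier}(c) therefore shows that $u>m\ge v$ at all times. Lemma~\ref{lem:side} then excludes consensus.

Let $\tb<\sigma_2(h)$. If $\tb\le h+1$, apply Lemma~\ref{lem:construct}. Otherwise $z=0$ and $D>2$, and we start from $(u,v)=(m+1,m)$. By \eqref{eq:key},
\[
 -m\le-(m+1)/D\le T(v,u)<T(u,v)<m+\tfrac12 .
\]
Both blocks become moderate, and they converge to $0$ by Lemma~\ref{lem:moderate}.
\end{proof}

\section{General Networks}
\paragraph*{Arbitrary Networks}
Lemma~\ref{lem:barrier} compares the two blocks with each other, and this comparison is lost when opinions vary within a block. The one-step estimates of \cite[Lemmas~4, 5 and~7]{ACF} survive, since they can be applied to each agent separately. We record this in part (a) below. Part (b) shows that a contagion, in the sense of~\cite{Morris}, can use up the whole gap between $2$ and $\tau_1$. Recall that $\sigma_1(h)\le2$ for $h\ge5$.

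\begin{theorem}
\label{thm:arbitrary}
\begin{enumerate}
\item[(a)] Consider any network, any polarized initial profile and any schedule of updates. No consensus is reached if $\tb_i>\tau_1(h_i)$ for all $i$, or if $\tb_i\le\tau_4(h_i)$ for all $i$. If $\tb_i>\tau_2(h_i)$ for all $i$, no consensus on a non-zero opinion is reached.
\item[(b)] For every sufficiently large $h$ there is $\delta_0(h)>0$ such that the following holds for all $\delta\le\delta_0(h)$ and $2\le\tb<\tau_1(h)$. There is a symmetric network with eight agents and parameters $h,\tb$ on which some asynchronous schedule leads from a polarized profile to a stable consensus.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) We use \eqref{eq:target} and $q_i\le K$. If all $u_j\ge m+1$, the target of $i$ is at least $(\tb_iK+h_i(m+1)-K)/D_i$, which exceeds $m+\frac12$ when $\tb_i>\tau_1(h_i)$. If all $u_j\ge1$, it is at least $(h_i-K)/D_i$, which is at least $\frac12$ when $\tb_i\le\tau_4(h_i)$. If all $u_j\ge0$, it is at least $-K/D_i$, which exceeds $-\frac12$ when $\tb_i>\tau_2(h_i)$. In each case the lower bound on the reflected opinions is preserved.

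(b) Let $R$ and $L$ be the cycles $r_1r_2r_3r_4$ and $l_1l_2l_3l_4$, with edges of weight $h/2$. Add the edges $r_1l_3$, $r_3l_1$, $r_2l_2$, $r_4l_4$ of weight $1$, and let $b=\tb$. The initial reflected opinions are $K$ at $r_3,l_3$ and $m+1$ elsewhere. We take $h\ge4$, so that $\tb<\tau_1(h)\le3$, and $\delta\le h^{-2}$.

Write $u_i=K(\frac12+y_i/D)$. Initially $y_i=O(1/h)$, except at $r_3$ and $l_3$. Let $\bar y_i$ be the mean of $y$ over the two neighbours of $i$ on her cycle. If $u_i\ge0$ and $\bar y_i=O(1)$, then by \eqref{eq:target} an update of $i$ gives
\[
 y_i=\frac{\pm\tb-1}{2}-\frac{q_i}{K}+\bar y_i+O(1/h),
\]
with the plus sign if $i$ was extreme and the minus sign otherwise. We proceed as follows, omitting errors $O(1/h)$.
\begin{enumerate}
\item Update $r_1$ twice and $l_1$ twice. The first update makes each of them moderate, exactly because $\tb<\tau_1(h)$. The second gives $y=-(\tb+3)/2$.
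\item Update $r_3$ and $l_3$. From now on $q_i/K=\frac12$, so they obtain $y=(\tb-2)/2$.
\item Update $r_2,r_4,l_2,l_4$. They have $\bar y=-\frac54$ and obtain $y=(\tb-2)/2-\frac54\le-\frac34$.
\item Update $r_3$ and $l_3$ again. They obtain $y\le\tb-\frac{13}4\le-\frac14$.
\end{enumerate}
All $y_i$ are now $O(1)$. For large $h$, all agents are therefore moderate, and $x_{r_1}\ge K/4$.

Now keep $r_1$ fixed and update the other seven agents in rounds. They remain moderate. Without rounding, these updates are linear in $x$ with non-negative coefficients. Every agent is within distance $3$ of $r_1$, so after $k\ge3$ rounds $x_{r_1}$ contributes at least $K/(4D^3)$ to each opinion. The other seven starting values contribute at most $K((h+1)/(h+3))^k$ in absolute value. Rounding changes each opinion by at most $7k/2$. Choose first $k$ and then $K$ large in terms of $h$. All opinions then lie in $[z,m]$, since $z\le D/4$. By Lemma~\ref{lem:moderate}, updating all eight agents cyclically leads to the consensus on $z$.
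\end{proof}

\paragraph*{Diffuse Networks}
We now show that the contagion does not occur when each agent averages over many independent opinions. Limits are taken as $n\to\infty$, with $h$, $\tb$ and $\delta$ fixed. We write w.h.p.\ for ``with probability tending to $1$''.

\begin{definition}
A sequence of networks, with media strengths $b=b(n)$, is \emph{$(h,\tb)$-diffuse} if, uniformly in $i$,
\[
 h_i\to h,\qquad\tb_i\to\tb,\qquad\max_j w_{ij}/\aout(i)=o(1/\log n).
\]
A \emph{random polarized profile} consists of independent opinions that form a polarized profile, with a common mean $\bar x_R$ on $R$ and a common mean $\bar x_L$ on $L$. These means do not depend on $n$. The profile is \emph{balanced} if $\bar x_L=-\bar x_R$.
\end{definition}

For example, consider the stochastic block model with two blocks of size $N$, where $p_{\mathrm{in}}/p_{\mathrm{out}}\to h$, $Np_{\mathrm{out}}/\log N\to\infty$ and $b=\tb Np_{\mathrm{out}}$. By Chernoff bounds it satisfies the definition w.h.p.

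Let $\mathcal M$ be the set of the $2n$ probability vectors that define the averages $p_i$ and $q_i$. For $\mu\in\mathcal M$ we write $\mu(\xi)=\sum_j\mu_j\xi_j$. The \emph{weight} of a set of agents is its measure under $\mu$. On a diffuse network $\sum_j\mu_j^2=o(1/\log n)$. So, for independent and uniformly bounded $\xi_j$ and fixed $\varepsilon>0$, Hoeffding's inequality~\cite{Hoeffding} gives
\begin{equation}
\label{eq:hoeffding}
 \Pr\Bigl[\max_{\mu\in\mathcal M}|\mu(\xi)-\mathbb E\mu(\xi)|>\varepsilon\Bigr]=n^{-\omega(1)} .
\end{equation}
We denote the reflected means, in multiples of $\delta$, by $U_0=\bar x_R/\delta$ and $V_0=-\bar x_L/\delta$. Both lie in $[m+1,K]$. The two-block dynamics can be started from these real values, and it is on the grid after one step.

\begin{theorem}
\label{thm:diffuse}
Fix $h>0$, $\delta$, $\bar x_R$ and $\bar x_L$. For all but finitely many $\tb>0$, the following holds w.h.p.\ for synchronous updates on $(h,\tb)$-diffuse networks from a random polarized profile. At every step $t\ge1$, every agent holds exactly the opinion of her block in the two-block dynamics started from $(\bar x_R,\bar x_L)$. In particular, no consensus is reached if $\tb>\sigma_1(h)$. If $h\ge1$ and the profile is balanced, a consensus is reached if and only if $h-3<\tb<\sigma_1(h)$.
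\end{theorem}
\begin{proof}
Exclude the finitely many $\tb$ for which $T$ has a tie at $(U_0,V_0)$, at $(V_0,U_0)$, or at a pair of grid points. By \eqref{eq:hoeffding}, the first targets converge uniformly, in probability, to $T(U_0,V_0)$ on $R$ and to $T(V_0,U_0)$ on $L$. This proves the claim for $t=1$. At each of the finitely many profiles that are constant on both blocks, the targets are within $o(1)$ of those of the two-block model. For large $n$ they are rounded in the same way, which proves the claim for all $t$.

The proofs of Lemmas~\ref{lem:side} and~\ref{lem:barrier}(a), and of sufficiency in Theorem~\ref{thm:main}(b) for $h\ge1$, apply unchanged to real initial values $u,v\in[m+1,K]$. It remains to treat a balanced profile with $\tb\le h-3$. In that case $T(u,u)\ge\frac12$ for $u\ge1$, so $u=v\ge1$ at all times.
\end{proof}

For instance, for $\delta=1/4$ and $h=2$ the transition occurs at $\tb=3$, whereas $\tau_1(h)=11/3$.

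\section{Asynchronous Updates}
\label{sec:async}
We use the rule simulated in~\cite{ACF}: the next agent to update is drawn uniformly among those who would change their opinion. Equivalently, each agent updates whenever her own Poisson clock of rate $1$ rings.

\begin{theorem}
\label{thm:async}
Let $h\ge1$. Consider random asynchronous updates on $(h,\tb)$-diffuse networks, from a random polarized profile.
\begin{enumerate}
\item[(a)] If $\tb>\sigma_1(h)$, then w.h.p.\ no consensus is ever reached. If the profile is balanced, then w.h.p.\ no agent ever becomes moderate.
\item[(b)] If $\tb<\sigma_2(h)=\sigma_1(h)-\frac{2\delta}{1-\delta}$ and the profile is balanced, then w.h.p.\ all opinions are eventually moderate and at most $\delta(\tb+h+1)/(2\tb)$ in absolute value. If moreover $\tb>h-1$, then w.h.p.\ the dynamics reaches consensus on $0$.
\end{enumerate}
\end{theorem}

\subsection{Preliminary Results}
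Throughout, $h\ge1$. Constants in $O(\cdot)$ depend only on $h,\tb,\delta$, and $o(1)$ denotes an error that tends to $0$ in probability, uniformly over the agents.

Define the \emph{field} of agent $i$ as $F_i=hp_i-q_i$. Her target is $(\tb s(u_i)+F_i)/D$, up to an error with a deterministic bound that tends to $0$. Put
\[
 \theta_k=D\bigl(k+\tfrac12\bigr)-\tb K,\qquad Z_k=\theta_k-(h-1)(k+1)=\Delta+(k-m)(\tb+2).
\]
For large $n$, an agent with $u_i>m$ chooses $k$ if her field lies in $(\theta_{k-1},\theta_k)$, at a fixed distance from the endpoints. The \emph{spread} is $G=\max_{\mu}\mu(u)-\min_{\mu}\mu(u)$. If all $u_j\ge-m$ and $G\le2$, then $F_i\ge-(h-1)m-2>-Dm$. Hence, for large $n$,
\begin{equation}
\label{eq:floor}
 \text{the property ``$u_j\ge-m$ for all $j$'' is preserved as long as $G\le2$.}
\end{equation}

\begin{lemma}
\label{lem:clocks}
Let $t$ be a deterministic time, and let $\xi\in[-K,K]^n$ be determined by the history up to $t$. Let $N_\tau$ be the set of agents whose clocks do not ring in $(t,t+\tau]$. For fixed $\varepsilon>0$, with probability $1-n^{-\omega(1)}$, uniformly in $t$ and $\xi$,
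\[
 |\mu(\xi\mathbf 1_{N_\tau})-e^{-\tau}\mu(\xi)|\le\varepsilon\qquad\text{for all $\mu\in\mathcal M$ and all $\tau\ge0$.}
\]
With the same probability, for all $\mu$ and $\tau$, the agents whose clocks ring at least twice in $(t,t+\tau]$ have weight at most $\tau^2+\varepsilon$.
\end{lemma}
\begin{proof}
Condition on the history, and treat the positive and negative parts of $\xi$ separately. For $\xi\ge0$ both terms are monotone in $\tau$. It therefore suffices to apply \eqref{eq:hoeffding} at finitely many $\tau$, chosen so that the values $e^{-\tau}$ form a fine grid of $[0,1]$. The second claim follows in the same way, as two rings have probability at most $\tau^2$.
\end{proof}

In particular, averages and fields move by at most $O(\tau)+o(1)$ in time $\tau$. Moreover, as long as all updates after time $t$ have chosen values in $[k,l]$, we have, uniformly in $\tau\ge0$,
\begin{equation}
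\label{eq:envelope}
 (1-e^{-\tau})(hk-l)-o(1)\le F_i(t+\tau)-e^{-\tau}F_i(t)\le(1-e^{-\tau})(hl-k)+o(1).
\end{equation}

Call $[k,l]$, with $m<k\le l$, a \emph{trap} if both $hk-l$ and $hl-k$ lie in $(\theta_{k-1},\theta_l)$. Suppose that at time $t$ all $u_i>m$ and all fields lie in a fixed compact subset of this interval. By \eqref{eq:envelope} and induction over the updates, w.h.p.\ \emph{all} later updates choose values in $[k,l]$. For $l=k+1$ we have
\begin{equation}
\label{eq:pair}
 hk-l=\theta_k-Z_k-h,\qquad hl-k=\theta_k-Z_k+1 .
\end{equation}
Since $\theta_{k\pm1}=\theta_k\pm D$ and $D>h+1$, the interval $[k,k+1]$ is a trap whenever $k>m$ and $-h\le Z_k\le1$.

The next lemma follows the process until a positive fraction of the agents is moderate. Each rounding boundary $\theta_k$ with $k>m$ that the process meets either gives a trap or is crossed by all agents at almost the same time.

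\begin{lemma}
\label{lem:first}
Assume that the initial profile is balanced.
\begin{enumerate}
\item[(a)] If $\Delta<0$, then w.h.p.\ $u_i>m$ for all agents at all times.
\item[(b)] If $\Delta>1$, there are constants $t_1,\gamma>0$ and $\alpha_1\in(0,1)$ such that w.h.p., at time $t_1$, we have $G\le1$, all $u_i\ge-m$, and all $F_i\le\theta_m-\gamma$. At that time the extreme agents have weight $\alpha_1+o(1)$ under every $\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
For deterministic $t$ and $U$, say that the process is \emph{level at $(t,U)$} if $\mu(u(t))=U+o(1)$ for all $\mu$. By \eqref{eq:hoeffding}, it is level at $(0,U_0)$. Suppose that it is level at $(t,U)$, that $F=(h-1)U>\theta_m$, and that w.h.p.\ all $u_i>m$ up to time $t$. We either find a trap that applies at time $t$, or find a later level point.

\emph{Case 1: $\theta_{k-1}<F<\theta_k$, with $k>m$.} If $(h-1)k$ lies in this interval, then $[k,k]$ is a trap. If $(h-1)k=\theta_k$, then $Z_k=1-h$ and $[k,k+1]$ is a trap. If $(h-1)k=\theta_{k-1}$, then $Z_{k-1}=0\ne\Delta$. So $k-1>m$, and $[k-1,k]$ is a trap.

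Otherwise let $U(\tau)=k+(U-k)e^{-\tau}$. Then $(h-1)U(\tau)$ reaches an endpoint $\theta_j$ of the interval at a finite time $\tau^*$. Fix a small $\eta>0$. By \eqref{eq:envelope}, w.h.p.\ all updates in $(t,t+\tau^*-\eta]$ choose $k$, so the averages follow $U(\tau)$ by Lemma~\ref{lem:clocks}. In the remaining time they move by $O(\eta)+o(1)$. Since $\eta$ is arbitrary, the process is level at $(t+\tau^*,U(\tau^*))$. If $j>m$, the updates in the remaining time choose $j$ or $j+1$, so still all $u_i>m$. If $j=m$, the agents with $u_i\le m$ have weight $o(1)$.

\emph{Case 2: $F=\theta_k$, with $k>m$.} If $-h\le Z_k\le1$, then $[k,k+1]$ is a trap. Let $Z_k>1$. For a small fixed $\tau_0$, w.h.p.\ all updates in $(t,t+\tau_0]$ choose $k$ or $k+1$. By \eqref{eq:envelope} and \eqref{eq:pair},
\begin{equation}
\label{eq:cross}
 F_i(t+\tau)\le\theta_k-(1-e^{-\tau})(Z_k-1)+o(1)\qquad(0\le\tau\le\tau_0).
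\end{equation}
So, for every fixed $\eta>0$, w.h.p.\ all updates in $[t+\eta,t+\tau_0]$ choose $k$. The process is therefore level at $(t+\tau_0,\,k+(U-k)e^{-\tau_0})$, and we are in Case~1, below $\theta_k$. If $Z_k<-h$, the lower bound in \eqref{eq:envelope} leads in the same way to Case~1, above $\theta_k$.

The value $F$ never reverses its direction in this construction. Indeed, arriving at $\theta_k$ from above requires $Z_k>0$, which excludes leaving upwards. It also gives $(h-1)k<\theta_k$, so $F$ does not return to $\theta_k$ from below. Similarly, arriving from below requires $Z_k<1-h\le0$, which excludes leaving downwards and returning from above. The same inequalities hold after a departure in Case~2 at time $0$. Since $F$ is bounded, after finitely many stages we find a trap or reach a level point with $F\le\theta_m$.

(a) Every level value $U$ is a convex combination of $U_0$ and integers larger than $m$. Hence $F\ge(h-1)(m+1)=\theta_m-\Delta>\theta_m$, and the construction ends in a trap.

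(b) Now $Z_k>1$ for all $k\ge m$, so none of the traps above occurs. We reach a level point $(t_0,U)$, possibly with $t_0=0$, at which $F\le\theta_m$ and the agents with $u_i\le m$ have weight $o(1)$.

Suppose that $F=\theta_m$, and let $\tau$ be small. Outside a set of weight $\tau^2+o(1)$, the agents who update in $(t_0,t_0+\tau]$ do so once and choose $m$ or $m+1$. So \eqref{eq:cross} holds with $t=t_0$, $k=m$ and an additional error $O(\tau^2)$. Hence there is a small $\tau_0>0$ such that, for every fixed $\eta\in(0,\tau_0)$, w.h.p.\ all fields stay below $\theta_m$ by a positive constant during $[t_0+\eta,t_0+\tau_0]$. If $F<\theta_m$, this conclusion holds simply because fields move by $O(\tau_0)+o(1)$.

Put $t_1=t_0+\tau_0$. Up to time $t_1$ the spread is at most $O(\tau_0)+o(1)$, which is w.h.p.\ at most $1$ if $\tau_0$ is small. So all $u_i\ge-m$ by \eqref{eq:floor}. Every update in $[t_0+\eta,t_1]$ thus gives a moderate opinion. As $\eta$ is arbitrary, the extreme agents have weight $e^{-\tau_0}+o(1)$ at time $t_1$.
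\end{proof}

After time $t_1$ we no longer try to keep the process level. We show instead that the spread never gets much larger than one grid step, which is enough.

\begin{lemma}
\label{lem:second}
Assume that the initial profile is balanced and $\Delta>1$. Then w.h.p.\ all agents are moderate at time $n$. If also $\tb>h-1$, then w.h.p.\ they all have opinion $0$ at time $n$.
\end{lemma}
\begin{proof}
Take $t_1,\gamma,\alpha_1$ from Lemma~\ref{lem:first}. Decrease $\gamma$ so that $\gamma<\min\{\frac12,\Delta-1\}$ and $(h+1)(1+\gamma)<D$. Cover $[t_1,n]$ by consecutive slots of a small fixed length $\eta$. At the start of each slot, apply Lemma~\ref{lem:clocks} with $\varepsilon=\eta^2$ to the constant vector $1$, to $u$, and to the indicator of the extreme agents. There are $O(n)$ slots, so w.h.p.\ all these estimates hold. We show by induction that, at the start $t$ of each slot,
\begin{equation}
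\label{eq:invariant}
 G\le1+\gamma,\qquad\max_iF_i\le\theta_m-\gamma,\qquad\text{every update since $t_1$ gave a moderate opinion.}
\end{equation}
The last property and the estimate at $t_1$ imply that the extreme agents have weight $\alpha(t)+O(\eta^2)$ under every $\mu$, where $\alpha(t)=\alpha_1e^{-(t-t_1)}$.

Assume \eqref{eq:invariant} at time $t$, and let $F^+$ and $F^-$ be the largest and the smallest field at that time. There is a constant $C$ such that, during the slot, every target has the form $(\tb s(u_i)+f)/D$ with $f\in J=[F^--C\eta,F^++C\eta]$. We have $F^+-F^-\le(h+1)(1+\gamma)$. So, for small $\eta$, the interval $J$ has length less than $D$ and lies below $\theta_m$. Together with \eqref{eq:floor}, this shows that every update in the slot gives a moderate opinion. Put
\[
 k_0=\Bigl\lfloor\frac{F^++C\eta}{D}+\frac12\Bigr\rfloor,\qquad
 k_1=\Bigl\lfloor\frac{\tb K+F^++C\eta}{D}+\frac12\Bigr\rfloor,\qquad
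 W=\alpha(t)k_1+(1-\alpha(t))k_0 .
\]
Then $W\le m$. Moderate agents choose from $\{k_0-1,k_0\}$ and extreme agents from $\{k_1-1,k_1\}$. Agents who update twice have weight $O(\eta^2)$. Hence, for each $\mu$, there is $\zeta_\mu\in[0,1]$ with
\[
 \mu(u(t+\eta))=(1-\eta)\,\mu(u(t))+\eta\,(W-\zeta_\mu)+O(\eta^2).
\]
It follows that
\begin{align}
 G(t+\eta)&\le(1-\eta)G(t)+\eta+O(\eta^2),\notag\\
 F^+(t+\eta)&\le(1-\eta)F^+(t)+\eta\bigl((h-1)W+1\bigr)+O(\eta^2).\label{eq:Fplus}
\end{align}
Moreover, $(h-1)W+1\le\theta_m-(\Delta-1)<\theta_m-\gamma$. For small $\eta$, these bounds give \eqref{eq:invariant} at time $t+\eta$. W.h.p.\ every clock rings in $(t_1,n)$, which proves the first claim.

Now let $\tb>h-1$, so that $g=D/2-h>0$. If $k_0\ge1$, then
\[
 (h-1)k_0+1\le D\bigl(k_0-\tfrac12\bigr)-g\le F^++C\eta-g .
\]
The first inequality is an equality for $k_0=1$, and it persists for larger $k_0$ because $h-1<D$. If $k_0\le0$, then $(h-1)k_0+1\le h=D/2-g$. Also, $W=k_0+O(\alpha(t))$. So, for small $\eta$ and for $t$ larger than a constant, \eqref{eq:Fplus} yields
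\[
 F^+(t+\eta)\le(1-\eta)F^+(t)+\eta\bigl(\max\{F^+(t),D/2\}-g/2\bigr).
\]
After a bounded number of further slots, $F^+$ is at most $D/2-g/4$ and stays so. The same computation for $-u$, using the lower end of $J$, gives $F^-\ge-D/2+g/4$. Thus, if $C\eta<g/4$, every moderate agent who updates between some constant time $t_2$ and time $n$ chooses $0$. W.h.p.\ every clock rings at least twice in $(t_2,n)$, and the second claim follows.
\end{proof}

\subsection{Impact on Consensus}
\begin{proof}[Proof of Theorem~\ref{thm:async}]
Part (b) follows from \eqref{eq:equiv} and Lemmas~\ref{lem:second} and~\ref{lem:moderate}. Here we use that $\lfloor D_i/(2\tb_i)\rfloor\le\lfloor D/(2\tb)\rfloor$ for all $i$ when $n$ is large.

In part (a) we have $\Delta<0$, and the balanced case is Lemma~\ref{lem:first}(a). Otherwise, assume by symmetry that $U_0>V_0$. Replace each initial opinion $x_i$ in $L$ by $-K$, independently with probability $(U_0-V_0)/(K-V_0)$. The new profile is balanced and coordinatewise at most the original one. Run both processes with the same clocks. By monotonicity, w.h.p.\ $x_i>m$ on $R$ at all times in the original process too.

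On the other hand, while $x_j\le m$ on $L$, the target of $x_i$ for $i\in L$ is at most $(h_im+K)/D_i$. This is less than $m+\frac12$ if $\tb_i(2m+1)>2m-1-h_i$. The latter holds for large $n$, because $\Delta<0$ means $\tb\,(2m-1)>4m+3-h$. So $x_i\le m$ on $L$ at all times, and no consensus is reached.
\end{proof}

\section{Conclusions}
Two thresholds describe when a platform keeps polarized blocks apart. The bound $\tau_1$ of~\cite{ACF} protects every single agent from becoming moderate. For large $h$ and fine grids it is the right one if the network, the initial opinions and the order of updates are chosen adversarially. When the blocks are homogeneous, either exactly or on average over each neighbourhood, it is enough to protect the more extreme block. The threshold then drops to $\sigma_1$.

Some cases remain open. For non-zero consensus in the two-block model, we have not shown that our necessary conditions are sufficient when $\delta>c(h)\tb$. For random asynchronous updates, we have not treated $h<1$ or the window $\sigma_2(h)\le\tb\le\sigma_1(h)$. Below that window we assumed balanced initial opinions, and we obtained exact consensus only for $\tb>h-1$. It would also be interesting to study recommendation thresholds below $1/2$, for which the proof of Lemma~\ref{lem:side} no longer applies.

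\appendix
\section{Missing Proof from Section 3}
\label{apx:proof}
\begin{proof}[Proof of Lemma~\ref{lem:construct}]
By hypothesis, $\Delta>1$ and $D\le2(h+1)$. Let $\kappa=1/(4h)$ if $h\ge1$, and $\kappa=h(1-h)$ if $h<1$. In both cases $\kappa\le\min\{h,\frac14\}$. Put $j_0=\lfloor\kappa m\rfloor$.

The condition $\delta\le c(h)\tb$ says that $\tb m\ge1/(2c(h))$. Since $\tb<\sigma_2(h)\le5$, taking $c(h)\le\kappa/60$ ensures $\kappa m\ge6$. In particular, $m\ge24$ and $(m+1)/D\le m$.

\emph{Step 1: from a state of each of the two required kinds, we reach a moderate state with $u-v\ge\kappa m/4$.} It suffices to reach a state with
\begin{equation}
\label{eq:entry}
 T(v,u)\ge-m,\qquad T(u,v)<m+\tfrac12,\qquad T(u,v)-T(v,u)\ge j_0/2 .
\end{equation}
Indeed, the next state is then moderate and has $u-v\ge j_0/2-1\ge\kappa m/4$.

Suppose first that $\Delta>hj_0+1$. Start from $u=m+1+j_0$ and either $v=m+1$ or $v=m$. Then $T(v,u)\ge(hm-m-1-j_0)/D\ge-(m+1)/D\ge-m$. The second condition in \eqref{eq:entry} follows from \eqref{eq:key}. The two targets differ by at least $(h+1)j_0/D\ge j_0/2$. This case covers all $h<1$, since then \eqref{eq:Delta} and $\tb\le h+1$ give $\Delta>(1-h)m+1\ge hj_0+1$.

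Suppose now that $\Delta\le hj_0+1$. Then $h\ge1$, $m\ge24h$ and $\Delta\le m/4+1$. By \eqref{eq:Delta}, $\tb>1$, and so $D>3$. Every state $(m+1,m+1-r)$ with an integer $1\le r<\Delta$ satisfies \eqref{eq:entry}. Indeed, $T(v,u)\ge-r/D\ge-m$, the second condition follows from \eqref{eq:key}, and the targets differ by at least $\tb K/D\ge m/(h+1)\ge j_0$. The choice $r=1$ gives the required initial state with $v=m$.

For an initial state with $u,v\ge m+1$, let $N=\lceil\Delta\rceil\ge2$ and $j=\lceil\Delta/h\rceil\le N\le m-1$. Start from $(m+1+j,m+1)$. Since $0\le hj-\Delta<D$, equation \eqref{eq:key} and the rule for ties show that the next state is $(m+1,m+1-r)$, where
\[
 r=\Bigl\lceil\frac{j+\Delta}{D}\Bigr\rceil,\qquad 1\le r\le\Bigl\lceil\frac{2N}{D}\Bigr\rceil .
\]
It remains to check that $r\le N-1$, which implies $r<\Delta$. For $N\ge3$ this follows from $D>3$. For $N=2$ it follows from $D\ge4$. To see the latter, note that $D<4$ would give $\tb<2$, and then
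\[
 \Delta\ge(2-\tb)+\frac{\tb+3-h}{2}=\frac{8-D}{2}>2 ,
\]
contradicting $N=2$.

\emph{Step 2: from a moderate state with $x+y=u-v\ge\kappa m/4$, the dynamics converges to the consensus on $z$.} The state remains moderate. Without rounding, one step is a linear map with $\ell_\infty$ operator norm $a=(h+1)/D\ge\frac12$. It multiplies $x+y$ by $a$ and $|x-y|$ by $\rho a$, where $\rho=|h-1|/(h+1)<1$. The accumulated rounding error in each coordinate is at most $\frac12\sum_{k\ge0}a^k=D/(2\tb)$.

Let $t\ge1$ be the least integer with $\rho^t\le\kappa/16$. It depends only on $h$. After $t$ steps, both opinions are at least
\[
 \frac{a^t}{2}\Bigl(\frac{\kappa m}{4}-2m\rho^t\Bigr)-\frac{D}{2\tb}\ \ge\ \frac{a^t\kappa m}{16}-\frac{D}{2\tb}.
\]
This is at least $D/(2\tb)\ge z$ provided that
\begin{equation}
\label{eq:fine}
 \tb m\ge\frac{32(h+1)}{\kappa a^t}.
\end{equation}
Since $a\ge\frac12$, a sufficiently small $c(h)$ guarantees \eqref{eq:fine}. Lemma~\ref{lem:moderate} then gives convergence to the consensus on $z$.

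Finally, let $h\ge1$. Then $\rho\le e^{-2/h}$, so $t\le1+\frac h2\ln(64h)$. Also $\tb<\sigma_2(h)\le\frac{4m}{2m-1}\le\frac{2(h+1)}{h}$, so $a\ge e^{-\tb/(h+1)}\ge e^{-2/h}$. Therefore $a^t\ge e^{-2}/(64h)$, and the right-hand side of \eqref{eq:fine} is at most an absolute constant times $h^3$. Hence $c(h)=c_0/h^3$ suffices.
\end{proof}

\end{document}
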